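# Optimal mixing of the Glauber dynamics can depend on the update rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mixing time of the Glauber dynamics is shown to be very sensitive to the update rule, even for Ising models with bounded degrees, bounded couplings (of both signs) and bounded external fields. We construct such models on $N$ vertices for which the Metropolis chain has mixing time $O(N\log(N/\varepsilon))$, while the heat-bath chain needs $\Omega(N^2/\log N)$ steps. There are also models with the roles exchanged. The same separation holds for any two non-proportional single-site rules whose update probabilities are Lipschitz functions of the local field, bounded away from zero. It also holds, in both directions, between any such rule and the heat-bath chain on edges. The classical comparison method bounds the slower chain by $O(N^2)$, so this method cannot be improved in general by more than a factor $\log N$.

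## 1 Introduction

In this paper we show that optimal mixing need not pass from one local Markov chain to another with the same stationary distribution. The two chains may be the two most familiar forms of the Glauber dynamics, namely the Metropolis chain and the heat-bath chain. They make the same moves, with probabilities which differ by a factor of at most two. Nevertheless one of them can mix in $O(N\log N)$ steps while the other needs nearly $N^2$, where $N$ is the number of vertices.

It is common to prove rapid mixing for a convenient chain and then to transfer the result to the Glauber dynamics by the comparison method of Diaconis and Saloff-Coste [2]. When only the spectral gap is transferred, the resulting bound is roughly quadratic in $N$. This happened in Vigoda's work on graph colourings [20], and it happens in Mizgerd's recent proof of rapid mixing with $\Delta+2$ colours [17]. Dyer, Goldberg, Greenhill, Jerrum and Mitzenmacher [5] developed multiple-step path coupling, and used it to analyse the Glauber dynamics directly and avoid this loss. They ended their paper by doubting that comparison could ever give the bound $O(N\log N)$, which is now known to be optimal on graphs of bounded degree [11]. A related open problem of Levin and Peres [15, Chapter 26] asks whether, for the Ising model, bounded-block dynamics and single-site dynamics always have comparable mixing times.

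There are positive results under further hypotheses. Liu [16] and Blanca et al. [1] obtain optimal mixing of the Glauber dynamics on graphs of bounded degree from a contractive coupling of another local chain. The coupling must be available after any set of spins has been fixed. For monotone systems there are the inequalities of Peres and Winkler [18] and of Fill and Kahn [6]. These results do not decide whether optimal mixing of the first chain is enough by itself.

We prove that it is not. Take any two single-site update rules which are not proportional, from the class defined in Section 2, or take one such rule and the chain which resamples both ends of a random edge. Choose which of the two is to be fast. Then there are Ising models, with degrees, couplings and fields bounded by a constant depending only on the two chains, on which the chosen chain has mixing time $O(N\log(N/\varepsilon))$ and the other needs $\Omega(N^2/\log N)$ steps (Theorem 3.1). Comparison gives $O(N^2)$ for the slower chain. So, for arguments which use only the mixing time of one chain and a comparison of Dirichlet forms, the doubt expressed in [5] was justified. The question of Levin and Peres also has a negative answer once couplings of both signs and external fields are allowed. We make no claim about ferromagnetic models or about graph colourings, and our degree bound is a large constant.

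The model has three parts. A *fuse* burns from one end at bounded speed. An *alarm*, laid out on a binary tree, spreads in logarithmic time once raised, and brings the whole system to equilibrium. The end of the fuse raises the alarm. Finally, a *detector* is attached to each section of the fuse. Its input is a combination of three magnetisations which cancels under one update rule, however the fuse behaves, but produces a pulse under the other. One chain therefore raises the alarm almost at once, while the other must wait for the entire fuse.

The closest earlier work is that of Ding and Peres [4] on random walks. They showed that a bounded change of edge weights can alter the mixing time by an unbounded factor, and Hermon and Peres [12] obtained the optimal factor. The idea of a slow route and a shortcut, with the choice between them decided by the transition rates, is theirs. In those examples the graph of states and the change of weights are designed freely. Here the states form a hypercube, every interaction is local and bounded, and the two rules are prescribed in advance. We know of no earlier separation in this setting. The effect of the order of updates is a different question, studied by Gaitonde and Mossel [9].

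Several of our tools are familiar. Replacing a bit by many bits joined by an expander is standard in reliable computation [19]. The approximation by differential equations goes back to Kurtz [14], and the equations resemble those of Hopfield [13]. Space-time clusters of minority spins were used to couple low-temperature dynamics by Gheissari, Sly and Sohn [10].

## 2 Approximating the dynamics by differential equations

We begin with the definitions. Let $G=(V,E)$ have $N$ vertices, none of them isolated. An *Ising model* on $G$ is a distribution
$$\pi(s)\propto\exp\Big(\sum_{uv\in E}J_{uv}s_us_v+\sum_{u\in V}f_us_u\Big),\qquad s\in\{0,1\}^V .$$
A family of models is *bounded* if the degrees and the numbers $|J_{uv}|$, $|f_u|$ are bounded independently of $N$. This property is unaffected by passing to spins $\pm1$. The *local field* at $u$ is $h_u=f_u+\sum_vJ_{uv}s_v$. Given all other spins, $s_u=1$ with probability $\sigma(h_u)$, where $\sigma(h)=1/(1+e^{-h})$.

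An *update rule* is a Lipschitz function $g:\mathbb R\to(0,1]$ with $\inf g>0$. The *single-site chain* with rule $g$ makes the following transitions:

- choose $u\in V$ uniformly at random,
- with probability $g(h_u)$, resample $s_u$ from its conditional distribution.

The heat-bath chain has $g=1$. The Metropolis chain, which proposes a uniformly random spin, has $g(h)=(1+e^{-|h|})/2$. The *edge chain* chooses an edge uniformly at random and resamples both endpoints from their joint conditional distribution. All these chains are reversible with respect to $\pi$. Each is an average of positive semidefinite operators, so its eigenvalues are nonnegative.

Two chains are *inequivalent* if they are single-site chains whose rules are not proportional, or if one is a single-site chain and the other is the edge chain. (Proportional rules differ only by laziness.)

The mixing time $\tau_P(\varepsilon)$ of a chain $P$ is the least $t$ such that $\mathrm{d_{TV}}(P^t(s,\cdot),\pi)\le\varepsilon$ for all $s$. If copies started from any two states can be coupled to agree after $t$ steps with probability at least $1-\varepsilon$, then $\tau_P(\varepsilon^j)\le jt$ for all $j\ge1$. If $\lambda_2$ is the second eigenvalue of one of our chains, then
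$$\lambda_2^{\tau_P(\varepsilon)}\le2\varepsilon,\qquad \tau_P(1/4)\le\Big\lceil\frac{\log(4/\min\pi)}{1-\lambda_2}\Big\rceil . \tag{1}$$
See [15, Chapters 4, 5 and 12]. The next result records what the classical comparison method gives.

**Theorem 2.1** *Let $P$ and $Q$ be any two of the above chains, on a bounded family of models. If $\tau_P(\varepsilon)=O(N\log(N/\varepsilon))$, uniformly in $\varepsilon$, then both chains have spectral gap $\Omega(1/N)$, and $\tau_Q(1/4)=O(N^2)$.*

**Proof.** Letting $\varepsilon\to0$ in (1) shows that $P$ has gap $\Omega(1/N)$. In every chain, each change of a single spin has probability $\Theta(1/N)$ and alters $\pi$ by a bounded factor. A change at both ends of an edge has probability $O(1/N)$ and can be routed through two single changes. So the Dirichlet forms, and hence the gaps, agree to within constant factors [2]. Now apply (1), noting that $\log(1/\min\pi)=O(N)$. □

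Our models are built from networks. A *network* is a graph $\Gamma$ with symmetric real weights $w_{ij}$ on its edges and biases $f_i$ at its nodes. Loops are allowed and count once towards the degree. Every degree $\deg(i)$ lies between 1 and 10. Let $w_*$ be an upper bound for $\max_i\sum_j|w_{ij}|$.

Let $D\ge4$ be even and put $\lambda=3/\sqrt D$. By Friedman's theorem [8], for all large $m$ there is a simple $D$-regular graph $F$ on $\{1,\dots,m\}$ whose normalised adjacency matrix has all nontrivial eigenvalues in $[-\lambda,\lambda]$. Replace each node $i$ of $\Gamma$ by a *cluster* of $m$ vertices $(i,u)$, each with external field $f_i$. Join $(i,u)$ to $(j,v)$, with coupling $w_{ij}/D$, whenever $ij$ is an edge of $\Gamma$ and $uv$ is an edge of $F$. This defines an Ising model.

The *density* $\rho_i$ is the proportion of ones in cluster $i$. Define
$$H_i(\rho)=f_i+\sum_jw_{ij}\rho_j .$$
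One unit of time will consist of $N_0$ steps, where $N_0=N$ for a single-site chain and $N_0=|E|/(10D)$ for the edge chain. In both cases $N/20\le N_0\le N$. Put $g_i=g$ for a single-site chain, and let $g_i$ be the constant $\deg(i)/10$ for the edge chain. In the edge chain, a given vertex of cluster $i$ is resampled with probability $g_i/N_0$ at each step. Fix $\gamma\in(0,1/10]$ with $g_i\ge\gamma$ for all the chains under discussion, and let
$$\Phi_i(\rho)=g_i(H_i(\rho))\,\big(\sigma(H_i(\rho))-\rho_i\big).$$
For $0<\delta\le1$, a *$\delta$-trajectory* is a Lipschitz path in $[0,1]^{V(\Gamma)}$ such that $|\dot\rho_i-\Phi_i(\rho)|\le\delta$ for all $i$, at almost every time.

**Lemma 2.1** *There is a constant $K_0$, depending only on the chain, with the following property. Suppose that $K_0w_*\lambda\le\delta\le1$. Then there are $c_0>0$ and $m_0$, depending only on the chain, $w_*$ and $\delta$, such that for $m\ge m_0$, $T\ge1$ and any initial state, with probability at least $1-6TN^2e^{-c_0m}$, all densities stay within $\delta$ of some $\delta$-trajectory throughout $[0,T]$.*

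**Proof.** The local field at $(i,u)$ is obtained from $H_i$ by replacing each $\rho_j$ by the average spin of the neighbours of $(i,u)$ in cluster $j$. By the eigenvalue bound, this average differs from $\rho_j$ by at most $\lambda$ in root mean square over $u$. Hence, in every configuration,
$$\frac1m\sum_u|h_{(i,u)}-H_i(\rho)|\le w_*\lambda .$$
In the edge chain, changing the other endpoint alters a local field by at most $w_*/D\le w_*\lambda$. Since $g_i$ and $\sigma$ are bounded and Lipschitz, the expected change of $\rho_i$ in one step is within $\delta/(2N_0)$ of $\Phi_i(\rho)/N_0$, provided that $K_0$ is large enough.

Fix a small $\omega\le1/4$. A step changes $\rho_i$ by at most $2/m$, and changes it with probability at most $m/N_0$. So, over a time interval of length $\omega$, the martingale part of $\rho_i$ has increments at most $4/m$ and total conditional variance at most $8\omega/m$.

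Freedman's inequality [7] states that a martingale with increments at most $b$ and total conditional variance at most $v$ moves by $a$ with probability at most $2\exp(-a^2/(2v+2ab/3))$. Thus our martingale moves by $\omega^2$ with probability at most $2e^{-\omega^3m/20}$. Take a union bound over the clusters and over at most $3TN$ starting steps. Outside an event of the stated probability, and for large $m$,
$$\Big|\rho_i(t')-\rho_i(t)-\int_t^{t'}\Phi_i(\rho(u))\,du\Big|\le\frac{\delta\omega}2+2\omega^2$$
whenever $t\le T+\omega$ and $0\le t'-t\le\omega$. In particular, $\rho_i$ varies by at most $2\omega$ over such an interval.

Put $\bar\rho(t)=\omega^{-1}\int_t^{t+\omega}\rho(u)\,du$. This path is within $2\omega$ of $\rho$ on $[t,t+\omega]$, and its derivative is $(\rho(t+\omega)-\rho(t))/\omega$. The derivative therefore differs from $\Phi(\bar\rho(t))$ by at most $\delta/2+2\omega+2\omega\operatorname{Lip}(\Phi)$ in each coordinate. The Lipschitz constant of $\Phi$ in the maximum norm is bounded in terms of the chain and $w_*$. Taking $\omega$ small completes the proof. □

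Every $\delta$-trajectory satisfies $|\dot\rho_i|\le2$. For $h\ge0$ and $\delta\le\gamma/20$ it also satisfies
$$H_i\ge h\quad\Longrightarrow\quad\dot\rho_i\ge\gamma(1-\rho_i)-e^{-h}-\delta, \tag{2}$$
$$H_i\le-h\quad\Longrightarrow\quad\dot\rho_i\le-\gamma\rho_i+e^{-h}+\delta, \tag{3}$$
$$H_i\ge0,\ \rho_i\le1/4\quad\Longrightarrow\quad\dot\rho_i\ge\gamma/5 . \tag{4}$$

## 3 Applying the approximation to separate two chains

Fix inequivalent chains $P$ and $Q$. We will make $P$ fast and $Q$ slow. Section 3.1 explains the detector, and Section 3.2 defines the network. In Section 3.3 we analyse its trajectories. Section 3.4 gives a multiple-step coupling for use after the alarm has spread, and the mixing times are deduced in Section 3.5.

The parameters are chosen in the following order: a small $\eta>0$, a large integer $L$, and the length $n$ of the fuse, which tends to infinity. Until Section 3.4, constants in $O(\cdot)$ do not depend on any of these.

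### 3.1 Detecting the update rule

Choose two field values $h_1,h_2$, and give each chain two *rates*, as follows. A single-site chain has rates $(g(h_1),g(h_2))$, and the edge chain has rates $(4/10,3/10)$. Write $(p_1,p_2)$ for the rates of $P$ and $(q_1,q_2)$ for those of $Q$. Since the chains are inequivalent, we can arrange that
$$\Theta=\frac{q_1p_2-q_2p_1}{p_1}\ne0 .$$
(If one of them is the edge chain, take $h_1=h_2=0$.)

Consider three quantities driven by an input $x(t)$ according to
$$\dot A=r_1(x-A),\qquad\dot B=r_2(x-B),\qquad\dot C=r_2(A-C), \tag{5}$$
and put
$$U_r=r_2(C-A)+r_1(B-C).$$
Substitution gives $\dot U_r=-r_2U_r$, whatever the input may be. The detector will measure $U_q$. When $r=q$ this tends to zero. When $r=p$ it is $U_p$ which tends to zero, and we have the identity
$$U_q=\Theta\,(A-C)+\frac{q_1}{p_1}\,U_p . \tag{6}$$
The next lemma shows that a rising input forces $A-C$ to become positive by a definite amount.

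**Lemma 3.1** *There are constants $\xi>0$ and $T_*>1$ such that the following holds for all sufficiently small $\zeta>0$. Let $x:[0,T_*]\to[0,1]$ satisfy $x(0)\le3/4$, $|\dot x|\le2$ and $\dot x\ge\gamma(1-x)-\zeta$. Suppose that $A(0),C(0)\in[-\zeta,1+\zeta]$, and that the equations for $A$ and $C$ in (5) hold with $r=p$, up to errors of at most $\zeta$. Then $A-C\ge4\xi$ at some time in $[0,T_*]$.*

**Proof.** Let $\varphi$ be the density of the sum of two independent exponential variables with rates $p_1$ and $p_2$. Solving the equations gives
$$1-C(t)=I(t)+\int_0^t\varphi(t-u)\,(1-x(u))\,du+O(\zeta).$$
Here $I(t)$ is the contribution of the initial values. It is at least $-\zeta$, and it tends to zero as $t\to\infty$, uniformly in those values.

We have $1-x\ge1/8$ on $[0,1/16]$. Hence $1-C(1)\ge\kappa-O(\zeta)$, where $\kappa=\frac18\int_{15/16}^1\varphi>0$. Also $1-x(t)\le e^{-\gamma t}+\zeta/\gamma$. So we can choose $T_*$, independently of $\zeta$, such that $1-C(T_*)\le\kappa/4+O(\zeta)$.

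For small $\zeta$, it follows that $C$ increases by at least $\kappa/2$ on $[1,T_*]$. Since $\dot C\le p_2(A-C)+\zeta$ and $p_2\le1$, at some time we have $A-C\ge\kappa/(4T_*)$. Take $\xi=\kappa/(16T_*)$. □

### 3.2 The network

The network has six nodes $x_i,a_i,b_i,c_i,y_i,z_i$ for each $1\le i\le n$. We use the same symbol for a node and its density. The $x_i$ form the fuse, with the conventions $x_0=1$ and $x_{n+1}=0$.

The $2n$ nodes $y_i,z_i$ are the *alarm nodes*. Arrange them, in any order, as the nodes of a tree with maximum degree at most 3 and diameter at most $2\log_2(2n)$. Give each of them a loop. For an alarm node $v$, let $\Sigma(v)$ be the sum of the densities of $v$ and its neighbours in the tree.

Define
$$A_i=\frac{a_i-\sigma(h_1)}{\eta\,\sigma'(h_1)},\qquad B_i=\frac{b_i-\sigma(h_2)}{\eta\,\sigma'(h_2)},\qquad C_i=\frac{c_i-\sigma(h_2)}{\eta^2\sigma'(h_1)\sigma'(h_2)},$$
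and let the *signal* be
$$S_i=\frac{q_2(C_i-A_i)+q_1(B_i-C_i)}{\Theta\xi}.$$
This is an affine function of $a_i,b_i,c_i$. Call its coefficients $\alpha,\beta,\chi$; they do not depend on $L$ or $n$. Put $\mu_i=1$ for $i<n$, and $\mu_n=9$. The weights and biases are specified by
$$\begin{aligned}
H(x_i)&=L\,(x_{i-1}+x_{i+1}-\tfrac12)+\eta(a_i+b_i)+\mu_iL^2z_i,\\
H(a_i)&=h_1+\eta x_i+\eta\,(c_i-\sigma(h_2))+\alpha Ly_i+L^2z_i,\\
H(b_i)&=h_2+\eta x_i+\beta Ly_i+L^2z_i,\\
H(c_i)&=h_2+\eta\,(a_i-\sigma(h_1))+\chi Ly_i+L^2z_i,\\
H(y_i)&=L\,(S_i-1)+L^6\,\Sigma(y_i),\\
H(z_i)&=L^2(\mu_ix_i+a_i+b_i+c_i-5)+L^6\,\Sigma(z_i).
\end{aligned}$$
The weights are symmetric, as required. All degrees are at most 8, and $a_i,b_i,c_i$ have degrees $4,3,3$. (If $\chi=0$ then the edge $c_iy_i$ is kept, with weight zero.) So, for either chain with its rates $(r_1,r_2)$,
$$g_{a_i}(h_1)=r_1,\qquad g_{b_i}(h_2)=g_{c_i}(h_2)=r_2 .$$

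For large $L$ we may take $w_*=5L^6$. Set
$$D=10L^{30},\qquad\delta=L^{-8},\qquad\theta=L^{-3}.$$
Then $\lambda<L^{-15}$, and Lemma 2.1 applies to both chains when $L$ is large. Finally, let $m=\lceil K_1\log n\rceil$. Choose the constant $K_1\ge10$ so that the failure probability in Lemma 2.1 is at most $n^{-5}$ for $T\le n$ and all large $n$. We obtain a bounded family of Ising models with $N=6nm$ vertices.

### 3.3 The trajectories of the two chains

We first check that the network implements (5) while the alarm is quiet.

**Lemma 3.2** *Consider a $\delta$-trajectory of either chain, and let $r$ be its pair of rates. Fix $i$, and suppose that $y_i,z_i\le\theta$ on $[0,T]$. There is a time $T_1=O(\log(1/\eta))$ such that the following hold on $[T_1,T]$.*

*(i) The quantities $A_i,B_i,C_i$ lie within $O(\eta)$ of $[0,1]$, and satisfy (5) with input $x_i$, up to errors $O(\eta)$.*

*(ii) For $Q$ we have $S_i=O(\eta)$. For $P$ we have $S_i=(A_i-C_i)/\xi+O(\eta)$.*

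*If $|A_i|,|B_i|,|C_i|\le\eta$ at time zero then we may take $T_1=0$.*

**Proof.** Omit the index $i$. For large $L$, both $\delta$ and the terms involving $y,z$ in $H(a),H(b),H(c)$ are at most $\eta^3$ in absolute value. We repeatedly use the fact that
$$\dot\psi=-\nu(t)\psi+O(\zeta),\quad\nu\ge\gamma\qquad\Longrightarrow\qquad|\psi(t)|\le e^{-\gamma(t-t_0)}|\psi(t_0)|+O(\zeta). \tag{7}$$

At all times $H(a)=h_1+O(\eta)$ and $H(b)=h_2+O(\eta)$. By (7), after time $O(\log(1/\eta))$ both $a-\sigma(h_1)$ and $b-\sigma(h_2)$ are $O(\eta)$. From then on $H(c)=h_2+O(\eta^2)$. After a second such delay, $c-\sigma(h_2)=O(\eta^2)$. Now $A,B,C$ are $O(1)$, and
$$H(a)=h_1+\eta x+O(\eta^3),\qquad H(b)=h_2+\eta x+O(\eta^3),\qquad H(c)=h_2+\eta^2\sigma'(h_1)A+O(\eta^3).$$
Expand $\sigma$ to first order, and use the Lipschitz property of the rule. This gives
$$\dot a=(r_1+O(\eta))\big(\eta\sigma'(h_1)(x-A)+O(\eta^2)\big)+O(\eta^3),$$
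the corresponding equation for $b$, and
$$\dot c=(r_2+O(\eta^2))\big(\eta^2\sigma'(h_1)\sigma'(h_2)(A-C)+O(\eta^3)\big)+O(\eta^3).$$
After normalisation these are the equations (5), with errors $O(\eta)$.

It follows that $\dot U_r=-r_2U_r+O(\eta)$. After a further delay, (7) gives $U_r=O(\eta)$. Since $x\in[0,1]$, the same bound applies to the distances of $A$ and $B$ from $[0,1]$, and then to that of $C$. Part (ii) follows from $S=U_q/(\Theta\xi)$ and (6).

Under the final hypothesis of the lemma, each quantity to which (7) was applied already has the required size at time zero. No delay is then needed. □

**Lemma 3.3** *There is a constant $T_2$, independent of $n$, such that on every $\delta$-trajectory of $P$ all alarm densities are at least $0.995$ from time $T_2+2\log_2(2n)$ onwards.*

**Proof.** We claim that some alarm density is at least $\theta$ at some time up to $T_1+T_*+1$. Suppose not.

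Let $i$ be the least index with $x_i(T_1)<3/4$, taking $i=n+1$ if $x_1,\dots,x_n$ are all at least $3/4$. For $1\le j\le n$, the inequality $x_{j-1}\ge3/4$ implies that $H(x_j)\ge L/4$. By (2) and induction on $j$, the densities $x_0,\dots,x_{i-1}$ remain at least $3/4$ after time $T_1$.

If $i=n+1$ then $H(z_n)\ge L^2(27/4-5)>0$ after time $T_1$. By (4), $z_n$ reaches $\theta$ within one unit of time, which is a contradiction.

Otherwise $H(x_i)\ge L/4$ after time $T_1$. By (2) and Lemma 3.2, we may apply Lemma 3.1 from time $T_1$, with $\zeta=O(\eta)$. Hence $A_i-C_i\ge4\xi$ at some time in $[T_1,T_1+T_*]$. The derivative of $A_i-C_i$ is $O(1)$. So $A_i-C_i\ge2\xi$ on an interval whose length is bounded below independently of $\eta$ and $L$. On this interval $S_i\ge2-O(\eta)\ge1$, and therefore $H(y_i)\ge0$. By (4), $y_i$ reaches $\theta=L^{-3}$ if $L$ is large. This proves the claim.

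Now let $v$ be an alarm node with $\Sigma(v)\ge\theta/2$. For large $L$,
$$H(v)\ge L^3/2-5L^2\ge L .$$
By (2), an alarm density which has reached $\theta$ never falls below $\theta$. Moreover, its neighbours in the tree reach $\theta$ within one unit of time. Thus all alarm densities are at least $\theta$ after a further time $2\log_2(2n)$. Another application of (2) shows that they exceed $0.995$ after a further constant time, and remain above it. □

**Lemma 3.4** *Consider a $\delta$-trajectory of $Q$ for which, at time zero, $x_i,y_i,z_i\le\delta$ and $|A_i|,|B_i|,|C_i|\le\eta$ for all $i$. Then every alarm density is less than $L^{-7}$ throughout $[0,(n-1)/40]$.*

**Proof.** Let $t_*$ be the first time at which an alarm density reaches $L^{-7}$ or $x_n$ reaches $1/10$. Suppose that $t_*\le(n-1)/40$.

On $[0,t_*]$, Lemma 3.2 gives $S_i\le1/4$ for all $i$. Also $L^6\Sigma(v)\le4/L$ for every alarm node $v$. Hence
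$$H(y_i)\le-\tfrac34L+4/L,\qquad H(z_i)\le-L^2+4/L ,$$
where for $z_n$ we have used $x_n\le1/10$. By (3), every alarm density is at most $(e^{-L/2}+\delta)/\gamma<L^{-7}$ on $[0,t_*]$. It follows that $x_n(t_*)=1/10$.

We show that the fuse cannot burn so quickly, considering only times up to $t_*$. Suppose that $x_j\le1/20$ for all $j\ge i$ at time $(i-1)/40$. This holds for $i=1$. Since densities change at speed at most 2, we have $x_j\le1/10$ for $j\ge i$ until time $i/40$. During this interval, for $j\ge i+1$,
$$H(x_j)\le L(\tfrac15-\tfrac12)+2\eta+9L^{-5}\le-L/4 .$$
By (3), these $x_j$ remain at most $1/20$. Induction on $i$ gives $x_n(t_*)\le1/20$, which is a contradiction. □

### 3.4 Coupling after the alarm has spread

Convergence of densities does not imply convergence in total variation. The following lemma supplies the missing step. Call a configuration *alarmed* if every alarm cluster has density at least $0.99$.

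**Lemma 3.5** *For large $n$, two copies of $P$ started from alarmed configurations can be coupled so that they agree after $O(N\log N)$ steps with probability at least $1-N^{-2}$.*

**Proof.** Give each cluster a *guard*. An alarm cluster is its own guard, and $z_i$ is the guard of $x_i,a_i,b_i,c_i$. Say that a vertex is *exposed* to a set $Z$ if at least $D/2$ of its neighbours in its guard cluster lie in $Z$. We need two facts.

First, suppose that $u$ is not exposed to the set of vertices with spin zero. The guard then contributes at least $L^6(1/2-1/D)$ to $h_u$ if $u$ is in an alarm cluster, and at least $L^2(1/2-1/D)$ otherwise. This remains true if any one neighbour is changed. The other terms are at least $-5L^2$ in the first case, and at least $-KL$ in the second, with $K$ independent of $L$. So $h_u\ge L$ for large $L$.

Second, let $Z$ be a subset of an alarm cluster with $|Z|\le m/4$. At an exposed vertex, the proportion of guard neighbours in $Z$ exceeds $|Z|/m$ by at least $1/4$. By the eigenvalue bound,
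$$\text{each cluster with this guard has at most }16\lambda^2|Z|\text{ vertices exposed to }Z. \tag{8}$$
No cluster guards more than five clusters.

The two copies choose the same vertex or edge, and use the same uniform random variables on $[0,1]$. Each chosen vertex has its own variable, and receives spin 1 if that variable is at most the relevant conditional probability. In the edge chain the endpoints are treated in turn. In a single-site chain, the resampling takes place if a further variable is at most $g(h_u)$.

A step *forces* $u$ if $u$ is chosen and, in the single-site case, the further variable is at most $\gamma$. It is *noisy* at $u$ if $u$ is chosen and its own variable exceeds $1-e^{-L}$. By the first fact, a zero can be written at $u$ only if the step is noisy at $u$, or $u$ is exposed to the current zeros of that copy.

Divide the steps into epochs of length $\lceil LN_0\rceil$. Call $u$ *faulty* in an epoch if no step of the epoch forces $u$, or some step is noisy at $u$. Each step involves at most two vertices. So $s$ given vertices are all unforced in an epoch with probability at most $e^{-\gamma Ls/2}$. For all of them to have noisy steps there must be at least $\lceil s/2\rceil$ such steps, and this has probability at most
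$$(4eLe^{-L})^{s/2}\le e^{-\gamma Ls/2}.$$
Among $s$ faulty vertices, at least half are of the same kind. Since epochs are independent, any $s$ given pairs of a vertex and an epoch are all faulty with probability at most
$$\epsilon_L^{\,s},\qquad\text{where }\epsilon_L=4e^{-\gamma L/4}. \tag{9}$$

Run the coupling for $3k$ epochs, where $k=\lceil2\log_2N\rceil$. By (9), a given cluster has more than $m/100$ faulty vertices in a given epoch with probability at most $2^m\epsilon_L^{m/100}\le e^{-m}$. Assume that this does not happen for any alarm cluster in any epoch. The excluded event has probability at most $6nke^{-m}$.

Let $Z_j$ be the set of vertices which have spin zero in either copy at some moment of epoch $j$, including its beginning and end. We claim that
$$Z_j\text{ has at most }m/25\text{ vertices in each alarm cluster.} \tag{10}$$
Fix such a cluster. Suppose that at most $m/50$ of its vertices are zero in either copy at the start of an epoch; this holds for the first epoch. Let $Z$ be the set of its vertices which have been zero so far in the epoch. Each member of $Z$ was zero at the start, or is faulty, or is exposed to $Z$.

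While $|Z|\le m/4$, at most $m/100$ vertices of the cluster are exposed, by (8). Hence $|Z|\le m/25$. As $Z$ gains at most two vertices per step, this bound holds throughout the epoch. A vertex which is zero at the end of the epoch is faulty or exposed to $Z$, so there are at most $m/50$ such vertices. This proves (10) by induction.

Considering the last value written at a vertex also shows that, for $j\ge2$,
$$u\in Z_j\quad\Longrightarrow\quad u\text{ is faulty in epoch }j-1\text{ or }j,\text{ or is exposed to }Z_{j-1}\cup Z_j. \tag{11}$$

Now suppose that the copies disagree at a vertex $u_*$ at the end. Join two pairs $(u,j)$ and $(v,j')$ if $|j-j'|\le1$ and $u,v$ are at distance at most 2 in $G$. This space-time graph has maximum degree at most $400D^2$. Let $\mathcal K_j$ be the component of $(u_*,3k)$ in
$$\{(u,i):u\in Z_i,\ j\le i\le3k\}.$$
A disagreeing vertex is zero in one copy. A step can create a disagreement only within distance 2 of an existing one. Tracing disagreements backwards therefore shows that $\mathcal K_j$ meets every epoch from $j$ to $3k$.

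The sets $\mathcal K_j$ grow as $j$ decreases, and they have at most $3kN<2^k$ elements. Hence there is some $j$ with $k<j\le2k$ and
$$|\mathcal K_{j-1}|\le2|\mathcal K_j|,\qquad s:=|\mathcal K_j|\ge k .$$
Let $Y_i=\{u:(u,i)\in\mathcal K_{j-1}\}$. If $(u,i)\in\mathcal K_j$ and $u$ is faulty in neither epoch $i-1$ nor epoch $i$, then (11) shows that $u$ is exposed to $Y_{i-1}\cup Y_i$. By (8) and (10), the number of such pairs is at most
$$\sum_i80\lambda^2\big(|Y_{i-1}|+|Y_i|\big)\le320\lambda^2s\le s/2 .$$
So at least $s/4$ distinct pairs are faulty, among the at most $2s$ pairs $(u,i)$ and $(u,i-1)$ with $(u,i)\in\mathcal K_j$.

There are at most $(400eD^2)^s$ connected sets of size $s$ containing a given point. By (9), the probability that such a set exists for some $u_*$ is at most
$$N\sum_{s\ge k}\big(1600\,eD^2\epsilon_L^{1/4}\big)^s .$$
Here $D$ is polynomial in $L$, while $\epsilon_L$ is exponentially small. For large $L$ the bracket is at most $1/4$, and the whole expression is at most $2N^{-3}$. Finally, $2N^{-3}+6nke^{-m}\le N^{-2}$ for large $n$, since $m\ge10\log n$. □

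### 3.5 The mixing times of the two chains

We can now combine these estimates.

**Theorem 3.1** *Let $P$ and $Q$ be inequivalent chains. There are a constant $K$ and a bounded family of Ising models, with $N\to\infty$, such that*
$$\tau_P(\varepsilon)\le KN\log(N/\varepsilon)\quad(0<\varepsilon<1),\qquad\frac{N^2}{K\log N}\le\tau_Q(1/4)\le KN^2 .$$
*Both chains have spectral gap at least $1/(KN)$.*

**Proof.** Use the models of Section 3.2, with $n$ large. Run two copies of $P$ independently, from arbitrary states, for time $T_2+2\log_2(2n)$. By Lemmas 2.1 and 3.3, each is then alarmed with probability at least $1-n^{-5}$. Continue with the coupling of Lemma 3.5. After $t_0=O(N\log N)$ steps in total, the copies agree with probability at least $1-1/N$. Thus $\tau_P(N^{-j})\le jt_0$ for every $j\ge1$, which gives the bound on $\tau_P$. Theorem 2.1 gives the spectral gaps and the upper bound on $\tau_Q$.

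Starting $P$ from $\pi$ in the same argument shows that the alarmed configurations have $\pi$-probability at least $1-n^{-5}$.

Now start $Q$ with all spins zero in the clusters $x_i,y_i,z_i$. Put $\lfloor\sigma(h_1)m\rfloor$ ones in each cluster $a_i$, and $\lfloor\sigma(h_2)m\rfloor$ ones in each of $b_i$ and $c_i$. For large $L$ and $n$, any path which starts within $\delta$ of these densities satisfies the initial conditions of Lemma 3.4. By Lemmas 2.1 and 3.4, with probability at least $1-n^{-5}$ the chain is not alarmed at time $(n-1)/40$. Its total variation distance from $\pi$ is then at least $1-2n^{-5}$. Hence
$$\tau_Q(1/4)\ge\lfloor(n-1)N_0/40\rfloor=\Omega(N^2/\log N),$$
because $N_0\ge N/20$ and $n=N/(6m)$. □

The theorem applies to rules which are arbitrarily close to each other, although the constants then deteriorate. It also shows that extra updates can be very harmful. Take $P$ to be the Metropolis chain and $Q$ the heat-bath chain. Every change of state is at least as likely under $Q$ as under $P$, and yet $Q$ is slower by a factor $\Omega(N/\log^2N)$.

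Finally, log-Sobolev constants do transfer under comparison of Dirichlet forms. A log-Sobolev constant $\alpha_{\mathrm{LS}}$ for $P$ would give $\tau_Q(1/4)=O(\alpha_{\mathrm{LS}}^{-1}\log N)$, by [3]. In our examples we therefore have $\alpha_{\mathrm{LS}}=O(\log^2N/N^2)$, even though $P$ mixes in $O(N\log N)$ steps and has spectral gap $\Omega(1/N)$. So theorems such as those of [1, 16], which yield optimal functional inequalities, must assume more than optimal mixing of the chain from which they start.
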